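\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{note}{Note}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pat}{\mathcal{P}}
\newcommand{\pack}{\operatorname{pack}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\pf}{\noindent\textbf{Proof:} }

\begin{document}

\title{Smoothed Complexity of Continuation for Composite Multi-objective Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Pareto set of a convex composite multi-objective problem, whose nonsmooth terms are sums of maxima of smooth functions, consists of pieces on which different smooth functions are active. A continuation method has to visit every piece, and there can be exponentially many. We prove that, for a fixed number of objectives, a small random perturbation makes the expected number polynomial. Suppose that there are $m$ strongly convex objectives and that random constants of size $\tau$ are added to the $N$ functions inside the maxima. Then the expected number of pieces is $O(N/\tau)^{m-1}$, independently of the dimension. Strong convexity can be replaced by a small random linear term. The dependence on $N$ and $\tau$ is optimal up to logarithmic factors. For quadratic objectives with polyhedral nonsmooth terms, a continuation algorithm started from one efficient point computes the whole Pareto set exactly in an expected polynomial number of operations. The same approach lowers the known smoothed bound for the Lasso path from the sixth power of the dimension to nearly linear.
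\end{abstract}

\noindent\textbf{AMS classification:} 90C29; 90C31; 90C25; 68Q25

\section{Introduction}

The solution of a multi-objective optimization problem is a set of efficient points, whereas one run of a descent method yields one point. Such methods include the Newton method of Fliege et al.\ (\cite{fliege}) for smooth problems and the proximal gradient method of Tanabe et al.\ (\cite{tanabe}) for composite problems, in which the objectives are $F_j=f_j+g_j$ with $f_j$ smooth and $g_j$ nonsmooth. Ansary (\cite{ansary}) introduced a Newton-type proximal gradient method for composite problems, and Chen et al.\ (\cite{chen}) proved its quadratic convergence.

For smooth problems, the whole Pareto set can be traced by continuation and predictor-corrector methods (see \cite{hillermeier,martin}), and complexity bounds are available (see \cite{bergou,liu}). In \cite{ansary} the front is sampled by multi-start, and continuation for composite problems is posed as a research problem. All nonsmooth test functions in that paper are maxima of smooth convex functions. For such functions the optimality conditions form a smooth system as long as the active functions stay the same, and the system must be replaced when they change. Gebken et al.\ (\cite{gebken}) describe the local structure of these changes for two objectives. The global difficulty is their number. It can be exponential already for the bi-objective problems behind the Lasso (\cite{mairal}) and the support vector machine (\cite{gaertner}).

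Smoothed analysis (\cite{spielman}) asks whether such examples survive a small random perturbation. For bi-objective linear programs, polynomial bounds come from the analysis of the shadow vertex simplex method (see \cite{spielman,kelner,hlz,bach}). For linear objectives over integer points they are known for every fixed number of objectives (see \cite{beier,moitra,brunsch}). The work closest to ours is by Li and Singer (\cite{lisinger}), who prove a polynomial bound for the Lasso path. It is of degree six in the dimension and in the inverse noise level. We know of no earlier bound for general nonlinear composite problems, even with two objectives.

In this paper such a bound is proved for any number $m$ of convex objectives whose nonsmooth terms are sums of maxima of altogether $N$ smooth convex functions. If the $f_j$ are $\sigma$-strongly convex, as in the convergence theory of \cite{ansary}, it is enough to add independent constants with densities at most $1/\tau$ to these $N$ functions. The expected number of pieces is then at most
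\[
\Bigl(C+C\,\frac{NG}{\tau}\sqrt{\frac{D}{\sigma}}\Bigr)^{m-1}.
\]
Here $C$ is an absolute constant, $G$ bounds the jumps of the gradients in the maxima, and $D$ bounds the variation of the differences between objectives. Neither the dimension nor any upper bound on second derivatives enters. Without strong convexity, a polynomial bound holds after a random linear term is added. For polyhedral nonsmooth terms this bound is again free of the dimension. Both dimension-free bounds are attained up to logarithmic factors.

The proof rests on the fact that a solution does not change when inactive functions are deleted. Deletion arguments are common in smoothed analysis, and one is used in \cite{lisinger}. A union bound over all active sets would lose an exponential factor, however. We avoid this loss by cutting the Pareto set into small cells with Minty's parametrization of monotone sets (\cite{minty}) and applying Pajor's shattering lemma (\cite{pajor}) in each cell. Only those families of functions then have to be counted that are all active at one point of the cell and can all be deleted at another. For $k$ functions, this event has probability exponentially small in $k$.

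Section \ref{secpre} fixes the model and quotes the tools. The upper bounds are proved in Section \ref{seccount}. Section \ref{secalg} gives the continuation algorithm and its complexity. Section \ref{secex} contains the matching lower bound and the result on the Lasso.

\section{Preliminaries}\label{secpre}

Write $\Lambda_k=\{1,\dots,k\}$, let $m\ge2$, and put $d=m-1$. We study
\[
(MOP):\qquad \min_{x\in\R^n}\ F(x)=(F_1(x),\dots,F_m(x)),
\]
where
\begin{equation}\label{model}
F_j(x)=f_j(x)+\theta^Tx+g_j(x),\qquad
g_j(x)=\sum_{\ell=1}^q w_{j\ell}\max_{i\in K_\ell}\bigl(h_i(x)+b_i\bigr).
\end{equation}
The functions $f_j,h_i:\R^n\to\R$ are convex and continuously differentiable, and $w_{j\ell}\ge0$. The \emph{blocks} $K_1,\dots,K_q$ partition $\Lambda_N$, each has at least two elements, and $\ell(i)$ denotes the number of the block containing $i$. The vectors $b\in\R^N$ and $\theta\in\R^n$ are the perturbation. The class contains the nonsmooth test functions of \cite{ansary}, the $\ell_1$ and $\ell_\infty$ norms, hinge losses, and exact penalties for convex constraints.

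Let $\Delta=\{\lambda\in\R^m_+:\sum_j\lambda_j=1\}$. A point $x$ is weakly efficient if no $y$ satisfies $F(y)<F(x)$ in every component. By convexity, this holds if and only if $x$ minimizes $\lambda^TF$ for some $\lambda\in\Delta$. We call the set of these points the Pareto set. When the objectives are strictly convex, all its points are efficient.

Let $A(x)$ be the set of indices $i$ that attain the maximum of their block at $x$. A set $J\subseteq\Lambda_N$ is \emph{admissible} if it meets every block. In that case $F^J$ denotes (\ref{model}) with each $K_\ell$ replaced by $K_\ell\cap J$. Thus $F^J\le F^{J'}\le F$ for $J\subseteq J'$. We abbreviate $F^{-I}=F^{\Lambda_N\setminus I}$.

\begin{definition}
A triple $(x,\lambda,J)$ is \emph{optimal} if $\lambda\in\Delta$, the set $J\subseteq A(x)$ is admissible, and $x$ minimizes $\lambda^TF^J$ over $\R^n$. The set $J$ is then a \emph{pattern}. Its \emph{piece} is the set of all $x$ that occur in an optimal triple with $J$. For $B\subseteq\R^n$, the set of patterns whose piece meets $B$ is denoted by $\Pat(B)$.
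\end{definition}

For an optimal triple and any $J'\supseteq J$, the inequalities $F^J\le F^{J'}\le F$ give
\begin{equation}\label{delete}
F^{J'}(x)=F(x)\quad\text{and}\quad x\text{ minimizes }\lambda^TF^{J'}.
\end{equation}
In particular $x$ is weakly efficient. Conversely, if $x$ minimizes $\lambda^TF$, then $(x,\lambda,A(x))$ is optimal, because the convex map $F^{A(x)}$ agrees with $F$ near $x$. So the Pareto set is the union of the pieces, and every active set that occurs on it is a pattern.

Fix a nonempty compact convex set $B\subset\R^n$ and constants $G,D>0$ such that, for all $x,y\in B$,
\begin{align}
\|\nabla h_i(x)-\nabla h_{i'}(x)\|&\le G&&\text{whenever }\ell(i)=\ell(i'),\label{G}\\
(F_j-F_k)(x)-(F_j-F_k)(y)&\le D&&\text{for all }j,k\in\Lambda_m\text{ and all }b\in\R^N.\label{D}
\end{align}
Such a $D$ exists, since the oscillation of $\max_i(h_i+b_i)$ on $B$ is at most the largest oscillation of the $h_i$. Terms common to all objectives cancel in (\ref{D}). The inequality also holds for every $F^J$, since $F=F^J$ on $B$ when the $b_i$ with $i\notin J$ are sufficiently negative.

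Unless stated otherwise, $b_1,\dots,b_N$ are independent random variables with densities bounded by $1/\tau$, and $\theta$ is independent of $b$ (it may be zero). Uniform distributions on intervals of length $\tau$ and normal distributions with standard deviation $\tau$ qualify. We write $b_I=(b_i)_{i\in I}$.

A family $\mathcal F$ of sets \emph{shatters} a set $I$ if every subset of $I$ equals $I\cap J$ for some $J\in\mathcal F$. The following known results will be used.

\begin{theorem}\label{pajor}(\cite{pajor})
A family $\mathcal F$ of subsets of a finite set shatters at least $|\mathcal F|$ sets.
\end{theorem}

\begin{theorem}\label{classical}(see \cite{federer})
\begin{enumerate}[(a)]
\item (Isodiametric inequality) A measurable subset of $\R^k$ of diameter at most $2r$ has volume at most that of a ball of radius $r$.
\item (Banach) If $c:[0,1]\to\R$ is continuous, then $\int_\R\#\{t:c(t)=\beta\}\,d\beta$ equals the total variation of $c$.
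\item (Sard) The critical values of a $C^\infty$ map between Euclidean spaces form a null set.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{renegar}(\cite{renegar})
Whether $s$ polynomial inequalities of degree at most $r\ge2$ in $d$ real variables have a common solution can be decided with $(sr)^{O(d)}$ arithmetic operations and comparisons.
\end{theorem}

\section{The number of pieces of the Pareto set of the $(MOP)$}\label{seccount}

We begin by dividing the optimal triples into cells. Let $\Pi$ be the orthogonal projection of $\R^m$ onto $H=\{z:\sum_jz_j=0\}$. Given $\eta>0$, partition $H$ into a fixed grid of half-open $d$-dimensional cubes of side $2\sqrt{\eta/(dD)}$. Every point of a cube is within $\sqrt{\eta/D}$ of its center. An optimal triple $(x,\lambda,J)$ with $x\in B$ \emph{belongs to the cell $z$} if
\[
\zeta(x,\lambda):=\Pi\bigl(\lambda-F(x)/D\bigr)
\]
lies in the cube with center $z$. To this cell we attach the scalarizing function
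\[
\Phi_z(y)=\max_{\mu\in\Delta}\Bigl\{\mu^Ty-\frac D2\|\Pi\mu-z\|^2\Bigr\},\qquad y\in\R^m.
\]
It is convex and nondecreasing, and adding $t$ to every component of $y$ increases it by $t$.

Let $I\subseteq\Lambda_N$ have an admissible complement. Let $Z(I)$ be the set of centers of the cubes that meet $\{\Pi(\lambda-F^{-I}(x)/D):\lambda\in\Delta,\ x\in B\}$, and define the compact convex set
\[
S(z,I)=\Bigl\{x\in B:\ \Phi_z(F^{-I}(x))\le\min_{y\in B}\Phi_z(F^{-I}(y))+\eta\Bigr\}.
\]
Neither $Z(I)$ nor $S(z,I)$ depends on $b_I$. Moreover $Z(I)$ does not depend on $\theta$, because $\Pi$ removes the common term $\theta^Tx$.

\begin{lemma}\label{cell}
We have $|Z(I)|\le\Gamma(\eta):=\bigl(2+2d\sqrt{D/\eta}\bigr)^d$. If the cell $z$ contains a triple $(x^0,\lambda^0,J^0)$ with $J^0\cap I=\emptyset$, then $z\in Z(I)$, and $x\in S(z,I)$ for every triple $(x,\lambda,J)$ of this cell.
\end{lemma}

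\pf By (\ref{D}), for $x,y\in B$ the components of $F^{-I}(x)-F^{-I}(y)$ lie in an interval of length $D$. The projection of this vector therefore has norm at most $D\sqrt m/2$. So the set defining $Z(I)$ has diameter at most $\sqrt2+\sqrt m/2\le4\sqrt d$. Counting cubes in each of the $d$ coordinate directions gives the first claim.

Let $(x,\lambda,J)$ belong to the cell, and put $Q(\mu)=\mu^TF(x)-\frac D2\|\Pi\mu-z\|^2$. For $\mu\in\Delta$, the vector $v=\mu-\lambda$ lies in $H$, and
\[
Q(\mu)-Q(\lambda)=D\,v^T\bigl(z-\zeta(x,\lambda)\bigr)-\frac D2\|v\|^2\le\frac D2\|z-\zeta(x,\lambda)\|^2\le\frac\eta2.
\]
Hence $\Phi_z(F(x))\le Q(\lambda)+\eta/2$. For $J'\supseteq J$ and $y\in\R^n$, (\ref{delete}) gives
\[
\Phi_z(F^{J'}(y))\ge\lambda^TF^{J'}(y)-\frac D2\|\Pi\lambda-z\|^2\ge Q(\lambda).
\]
Consequently
\begin{equation}\label{near}
\Phi_z(F(x))\le\Phi_z(F^{J'}(y))+\eta/2.
\end{equation}
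Apply (\ref{near}) to $x$ with $J'=\Lambda_N$, and then to $x^0$ with $J'=\Lambda_N\setminus I$. For every $y$,
\[
\Phi_z(F^{-I}(x))\le\Phi_z(F(x))\le\Phi_z(F(x^0))+\eta/2\le\Phi_z(F^{-I}(y))+\eta.
\]
Thus $x\in S(z,I)$. Finally $F^{-I}(x^0)=F(x^0)$, so $z\in Z(I)$.\qed

\medskip
Let $\pack_\delta(S)$ be the largest number of points of $S$ with pairwise distances greater than $\delta$. The next lemma is the main counting step.

\begin{lemma}\label{count}
Let $\delta,\eta,\kappa>0$. Suppose that $\E_\theta\pack_\delta(S(z,I))\le\kappa$ for all $z$, $I$ and $b$. Then
\[
\E|\Pat(B)|\le\kappa\,\Gamma(\eta)\Bigl(1+\frac{6G\delta}{\tau}\Bigr)^N.
\]
\end{lemma}

\pf For each pair $(z,I)$, choose a set $Y(z,I)\subseteq S(z,I)$ with pairwise distances greater than $\delta$, such that every point of $S(z,I)$ is within $\delta$ of it. A greedy choice from a fixed dense sequence in $B$ does this measurably and without reference to $b_I$. (The terms of the sequence that lie in $S(z,I)$ are dense in it, by convexity and $\eta>0$.) For $i\in I$ put
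\begin{equation}\label{ti}
c_{i,I}(x)=\max_{i'\in K_{\ell(i)}\setminus I}\bigl(h_{i'}(x)+b_{i'}\bigr)-h_i(x).
\end{equation}
This function does not depend on $b_I$, and it is $G$-Lipschitz on $B$ by (\ref{G}). We claim that, for every outcome of the perturbation,
\begin{equation}\label{witness}
|\Pat(B)|\le\sum_I\ \sum_{z\in Z(I)}\#\bigl\{y\in Y(z,I):\ |b_i-c_{i,I}(y)|\le3G\delta\text{ for all }i\in I\bigr\},
\end{equation}
where $I$ ranges over the sets with admissible complement.

Select one optimal triple with $x\in B$ for each pattern in $\Pat(B)$. Among the selected points $x$ of a cell, choose a maximal subset with pairwise distances greater than $2\delta$, and call its elements leaders. Assign each selected triple of the cell to a leader within distance $2\delta$. This divides $\Pat(B)$ into clusters. By Theorem \ref{pajor}, $|\Pat(B)|$ is at most the number of pairs consisting of a cluster and a set $I$ that it shatters.

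Consider such a pair, in the cell $z$. The cluster contains triples $(x^0,\lambda^0,J^0)$ and $(x^1,\lambda^1,J^1)$ with $J^0\cap I=\emptyset$ and $I\subseteq J^1$. In particular the complement of $I$ is admissible. By Lemma \ref{cell}, $z\in Z(I)$ and the leader lies in $S(z,I)$. Choose $y\in Y(z,I)$ within $\delta$ of the leader. For fixed $(z,I)$, different clusters receive different points $y$, since their leaders are more than $2\delta$ apart.

At $x^0$ each block maximum is attained outside $I$, and at $x^1$ all indices in $I$ are active. Therefore
\[
c_{i,I}(x^1)\le b_i\le c_{i,I}(x^0)\qquad(i\in I).
\]
Both $x^0$ and $x^1$ are within $3\delta$ of $y$, so $|b_i-c_{i,I}(y)|\le3G\delta$. This proves (\ref{witness}).

Now fix $I$, and condition on $\theta$ and on the $b_i$ with $i\notin I$. This fixes $Z(I)$, the sets $Y(z,I)$ and the functions $c_{i,I}$. Each $y$ is counted in (\ref{witness}) with conditional probability at most $(6G\delta/\tau)^{|I|}$. Since $Z(I)$ does not depend on $\theta$, we also have $\E\sum_{z\in Z(I)}|Y(z,I)|\le\kappa\Gamma(\eta)$. Summing over $I$ with the binomial theorem completes the proof.\qed

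\medskip
Strong convexity makes the sets $S(z,I)$ small. We show next that a random linear term has the same effect on average.

\begin{lemma}\label{tilt}
Let $\psi:B\to\R$ be continuous, let $\theta\sim\mathcal N(0,\rho^2I_n)$, and put
\[
S_\theta=\Bigl\{x\in B:\ \psi(x)+\theta^Tx\le\min_{y\in B}\bigl(\psi(y)+\theta^Ty\bigr)+\eta\Bigr\}.
\]
\begin{enumerate}[(a)]
\item If $B$ lies in a ball of radius $R$ and $\eta=\rho\delta^2/(4Rn^{3/2})$, then $\E\pack_\delta(S_\theta)\le e^2$.
\item Let $W\in\R^{k\times n}$ have rows of norm at most $G$. Let $\beta$ be independent of $\theta$ and normal with covariance $\tau^2I_k$ and arbitrary mean. Then
\[
\mathbb P(\beta\in WS_\theta)\le\Bigl(\frac{e\eta G}{\rho\tau}\Bigr)^{k/2}.
\]
\end{enumerate}
\end{lemma}

\pf Adding the two defining inequalities shows that
\begin{equation}\label{mono}
(\theta-\theta')^T(y-y')\le2\eta\qquad\text{for }y\in S_\theta,\ y'\in S_{\theta'}.
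\end{equation}

(a) We may assume that the ball is centered at the origin, and that $\delta<2R$, since otherwise $\pack_\delta(S_\theta)=1$. Let $U$ be the closed ball of radius $\delta/2$ about the origin. Then
\[
\pack_\delta(S_\theta)\vol U\le\vol(S_\theta+U).
\]
Put $s=2R\sqrt n/\rho$ and $V_u=\{x:x\in S_{u+x/s}+U\}$ for $u\in\R^n$. If $x,x'\in V_u$, then (\ref{mono}) gives
\[
\|x-x'\|^2-\delta\|x-x'\|\le2\eta s=\delta^2/n.
\]
So $V_u$ has diameter at most $\delta(1+1/n)$, and $\vol V_u\le e\vol U$ by Theorem \ref{classical}(a).

Let $\varphi$ be the density of $\theta$. For $x\in V_u$ we have $\|x/s\|\le\rho/\sqrt n$. The inequality $\|u+v\|^2\ge\|u\|^2/(1+1/n)-n\|v\|^2$ then yields
\[
\varphi(u+x/s)\le\bar\varphi(u):=\frac{e^{1/2}}{(2\pi\rho^2)^{n/2}}\exp\Bigl(-\frac{\|u\|^2}{2\rho^2(1+1/n)}\Bigr).
\]
The integral of $\bar\varphi$ is $e^{1/2}(1+1/n)^{n/2}\le e$. By Fubini's theorem and the substitution $\theta=u+x/s$,
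\[
\E\vol(S_\theta+U)=\int\!\!\int_{V_u}\varphi(u+x/s)\,dx\,du\le e^2\vol U.
\]

(b) Let $k\ge1$ and $\alpha=\rho/(G\sqrt k)$. The matrix $\rho^2I_n-\alpha^2W^TW$ is positive semidefinite. Hence we may write $\theta=\theta^0+\alpha W^T\xi$ and $\beta=\E\beta+\tau\omega$, where $\theta^0,\xi,\omega$ are independent and $\xi,\omega$ are standard normal in $\R^k$. The vectors $u=(\xi-\omega)/\sqrt2$ and $v=(\xi+\omega)/\sqrt2$ are again independent and standard normal.

Fix $\theta^0$ and $u$. Suppose that the event occurs for two values $v$ and $v'$, with $\beta=Wy$ and $\beta'=Wy'$. By (\ref{mono}),
\[
2\eta\ge\alpha(\xi-\xi')^TW(y-y')=\alpha\tau(\xi-\xi')^T(\omega-\omega')=\frac{\alpha\tau}2\|v-v'\|^2.
\]
So the event confines $v$ to a set of diameter at most $2\sqrt{\eta/(\alpha\tau)}$. The density of $v$ is at most $(2\pi)^{-k/2}$, and the unit ball of $\R^k$ has volume at most $(2\pi e/k)^{k/2}$. By Theorem \ref{classical}(a), the probability is at most $(e\eta/(k\alpha\tau))^{k/2}$. Since $k\alpha\ge\rho/G$, the claim follows.\qed

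\medskip
We can now prove the main result. Put $N'=\sum_\ell|K_\ell|(|K_\ell|-1)$. For sums of absolute values or hinge functions, $N'=N$.

\begin{theorem}\label{main}
There is an absolute constant $C$ such that
\[
\E|\Pat(B)|\le\bigl(C(1+T)\bigr)^{m-1}
\]
in each of the following cases.
\begin{enumerate}[(i)]
\item Every $f_j$ is $\sigma$-strongly convex, and $T=\dfrac{NG}{\tau}\sqrt{\dfrac D\sigma}$. Here $\theta$ may be zero.
\item $\theta\sim\mathcal N(0,\rho^2I_n)$, the set $B$ lies in a ball of radius $R$, and $T=\dfrac{NG}{\tau}\,n^{3/4}\sqrt{\dfrac{DR}\rho}$.
\item $\theta\sim\mathcal N(0,\rho^2I_n)$, $b\sim\mathcal N(0,\tau^2I_N)$, every $h_i$ is affine, and $T=N'\sqrt{\dfrac{GD}{\rho\tau}}$.
\end{enumerate}
\end{theorem}

\pf In (i) and (ii) take $\delta=d\tau/(6GN)$, so that $(1+6G\delta/\tau)^N\le e^d$.

(i) The function $\Phi_z\circ F^{-I}$ is a maximum of $\sigma$-strongly convex functions, so it is $\sigma$-strongly convex. Hence $S(z,I)$ lies within $\sqrt{2\eta/\sigma}$ of its minimizer over $B$. For $\eta=\sigma\delta^2/8$, Lemma \ref{count} applies with $\kappa=1$, and $\Gamma(\eta)\le(2+34T)^d$.

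(ii) We have $\Phi_z(F^{-I}(x))=\psi(x)+\theta^Tx$ with $\psi$ independent of $\theta$. For $\eta=\rho\delta^2/(4Rn^{3/2})$, Lemma \ref{tilt}(a) shows that Lemma \ref{count} applies with $\kappa=e^2$, and $\Gamma(\eta)=(2+24T)^d$.

(iii) Select one optimal triple $(x,\lambda,J)$ with $x\in B$ for each $J\in\Pat(B)$. Order the indices of each block by comparing the pairs $(h_i(x)+b_i,\mathbf 1_J(i))$ lexicographically. This is a total preorder $\succeq$ on the block, and its maximal elements are exactly the elements of $J$ in the block. Call an ordered pair $(i,i')$ of distinct indices of one block an arc, and call it \emph{present} for the triple if $i\succeq i'$. There are $N'$ arcs, and the set of present arcs determines $J$. By Theorem \ref{pajor}, the number of selected triples in a cell $z$ is at most the number of sets $E$ of arcs shattered by their sets of present arcs. Fix such a set $E$.

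First, $E$ is a forest when directions are ignored. Otherwise, traverse a cycle (possibly of length two) so that at least one arc points forward. Some triple has all forward arcs absent and all backward arcs present. For this triple the preorder never decreases along the cycle and increases at least once, which is impossible.

Second, root each tree of $E$ at its smallest vertex without an outgoing arc. Let $I$ be the set of the other vertices of the trees, and let $r(i)$ be the root of the tree containing $i$. Then $|I|=|E|$. For some triple, all arcs of $E$ that point toward a root are absent and all other arcs of $E$ are present. For this triple, the preorder never decreases along the path from $i\in I$ to $r(i)$, and it increases at the last step. No $i\in I$ is then maximal, so the pattern is disjoint from $I$. By Lemma \ref{cell}, $z\in Z(I)$ and all selected points of the cell lie in $S(z,I)$.

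Third, consider the affine map $c(x)=\bigl(h_i(x)+b_i-h_{i'}(x)-b_{i'}\bigr)_{(i,i')\in E}$. A component is nonnegative when its arc is present and nonpositive when it is absent. Since $E$ is shattered, for every $v\in\R^E$ some selected point of the cell satisfies $v^Tc(x)\le0$. By the separation theorem, $0$ lies in the convex hull of these finitely many vectors $c(x)$. As $S(z,I)$ is convex, it contains a point $y$ with $c(y)=0$. For this point,
\begin{equation}\label{ties}
b_i=b_{r(i)}+h_{r(i)}(y)-h_i(y)\qquad(i\in I).
\end{equation}

Condition on the $b_i$ with $i\notin I$. The existence of $y\in S(z,I)$ satisfying (\ref{ties}) is an event of the form treated in Lemma \ref{tilt}(b), with rows $\nabla h_{r(i)}-\nabla h_i$. Summing over forests $E$ and over $z\in Z(I)$ gives
\[
\E|\Pat(B)|\le\Gamma(\eta)\Bigl(1+\sqrt{e\eta G/(\rho\tau)}\Bigr)^{N'}.
\]
Choose $\eta$ so that the square root equals $d/N'$. The right side is then at most $e^d(2+2\sqrt e\,T)^d$.\qed

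\begin{note}
Case (ii) covers every problem of the form (\ref{model}). In particular it applies to Example 1 of \cite{ansary}, whose quartic smooth terms are not strongly convex.
\end{note}

\begin{note}
Case (iii) applies to multi-objective linear programs with a common Gaussian perturbation of the costs and Gaussian right-hand sides. Add the $q$ constraints to every objective as hinge penalties with weight $w$. Then $N'=2q$, and $G$ and $D$ do not depend on $w$. For large $w$, the weakly efficient vertices in $B$ have distinct patterns in $\Pat(B)$, by exactness of the penalty. By Fatou's lemma, their expected number obeys the bound in (iii).
\end{note}

\section{Algorithm and complexity analysis}\label{secalg}

In this section the $f_j$ are $\sigma$-strongly convex, the $f_j$ and $h_i$ are of class $C^\infty$, and $\theta=0$. By strong monotonicity of the subdifferential, the minimizer of any $\lambda^TF^J$ has norm at most
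\[
\frac1\sigma\max_j\Bigl(\|\nabla f_j(0)\|+\sum_\ell w_{j\ell}\max_{i\in K_\ell}\|\nabla h_i(0)\|\Bigr).
\]
This bound does not involve $b$. We can therefore fix $B$ so that it contains all these minimizers for all $b$. Then $\Pat:=\Pat(B)$ is the set of all patterns.

Let $x(\lambda)$ be the minimizer of $\lambda^TF$. Adding two strong convexity inequalities gives
\begin{equation}\label{holder}
\sigma\|x(\lambda)-x(\lambda')\|^2\le(\lambda-\lambda')^T\bigl(F(x(\lambda'))-F(x(\lambda))\bigr),
\end{equation}
so $x(\cdot)$ is continuous. By the subdifferential rules for sums and maxima, a triple $(x,\lambda,J)$ with $\lambda\in\Delta$ and $J$ admissible is optimal if and only if there are $s\in\R^q$ and $\mu\in\R^J$ such that
\begin{align}
\sum_j\lambda_j\nabla f_j(x)+\sum_{i\in J}\mu_i\nabla h_i(x)&=0,\label{k1}\\
\sum_{i\in J\cap K_\ell}\mu_i&=\sum_j\lambda_jw_{j\ell}&&(\ell\in\Lambda_q),\label{k2}\\
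h_i(x)+b_i&=s_{\ell(i)}&&(i\in J),\label{k3}\\
\mu_i\ge0\quad(i\in J),\qquad h_i(x)+b_i&\le s_{\ell(i)}&&(i\notin J).\label{k4}
\end{align}
For fixed $\lambda$ and $J$, (\ref{k1})--(\ref{k3}) is a square smooth system in $(x,s,\mu)$. The perturbation also makes this system regular.

\begin{lemma}\label{regular}
Almost surely the following holds at every solution of (\ref{k1})--(\ref{k4}), for every $\lambda\in\Delta$ and every admissible $J$. The vectors $(\nabla h_i(x),-e_{\ell(i)})\in\R^{n+q}$, $i\in J$, are linearly independent, and the Jacobian of (\ref{k1})--(\ref{k3}) with respect to $(x,s,\mu)$ is nonsingular.
\end{lemma}

\pf By Theorem \ref{classical}(c), almost surely $-b_J$ is a regular value of $(x,s)\mapsto(h_i(x)-s_{\ell(i)})_{i\in J}$ for each of the finitely many $J$. This is the first claim.

Let $(\dot x,\dot s,\dot\mu)$ lie in the kernel of the Jacobian. The linearizations of (\ref{k2}) and (\ref{k3}) give $\sum_i\dot\mu_i\nabla h_i(x)^T\dot x=0$. Multiplying the linearization of (\ref{k1}) by $\dot x$, we obtain
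\[
\dot x^T\Bigl(\sum_j\lambda_j\nabla^2f_j(x)+\sum_{i\in J}\mu_i\nabla^2h_i(x)\Bigr)\dot x=0.
\]
The matrix is positive definite, so $\dot x=0$. Then $\dot s=0$ because $J$ is admissible, and $\dot\mu=0$ by linear independence.\qed

\medskip
Thus the solution of (\ref{k1})--(\ref{k3}) is locally a smooth function of $\lambda$, and Newton's method is a locally quadratically convergent corrector for it. With two objectives, a predictor-corrector method follows the curve $x(t):=x((1-t,t))$, $t\in[0,1]$. For nonlinear data the same pattern may recur along this curve, so we bound the number of switches directly.

\begin{theorem}\label{arcs}
Let $m=2$. The expected number of $t\in[0,1]$ at which $A(x(t))$ is not locally constant is at most $(NG/\tau)\sqrt{D/\sigma}$. Almost surely, $x(t)$ is of class $C^\infty$ between these values.
\end{theorem}

\pf Let $x^i(t)$ be the corresponding curve for $F^{-\{i\}}$, and put $c_i(t)=c_{i,\{i\}}(x^i(t))$, using (\ref{ti}). This function is continuous and independent of $b_i$. If $b_i<c_i(t)$, then $F$ and $F^{-\{i\}}$ agree at $x^i(t)$. Hence $x(t)=x^i(t)$ and $i\notin A(x(t))$. Conversely, if $i\notin A(x(t))$, then $x(t)=x^i(t)$ by (\ref{delete}), and $b_i<c_i(t)$. So $A(x(t))$ is locally constant unless $c_i(t)=b_i$ for some $i$.

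Let $a(t)$ be the value of $F_2^{-\{i\}}-F_1^{-\{i\}}$ at $x^i(t)$. For $t<t'$, inequality (\ref{holder}) for $F^{-\{i\}}$ reads
\[
\sigma\|x^i(t)-x^i(t')\|^2\le(t'-t)\bigl(a(t)-a(t')\bigr).
\]
By the Cauchy--Schwarz inequality and (\ref{D}), every polygon inscribed in $x^i$ has length at most $\sqrt{D/\sigma}$. Hence $c_i$ has total variation at most $G\sqrt{D/\sigma}$. By Theorem \ref{classical}(b), the equation $c_i(t)=b_i$ has at most $(G/\tau)\sqrt{D/\sigma}$ solutions in expectation. Summation over $i$ gives the bound.

On an interval where $J=A(x(t))$ is constant, the solution $(x,s,\mu)$ is continuous in $t$, by the linear independence in Lemma \ref{regular}. It is then smooth by the implicit function theorem.\qed

\medskip
For general $m$, let $\Delta_J$ be the set of $\lambda\in\Delta$ for which (\ref{k1})--(\ref{k4}) is solvable. The following algorithm passes from piece to piece by changing one index at a time. Searches of this kind are known in multiparametric quadratic programming (see \cite{oberdieck,arnstrom}); the polynomial bound on the cost comes from Theorem \ref{main}.

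\begin{algorithm}\label{alg}(Continuation over the pieces of the $(MOP)$)
\begin{enumerate}[{Step} 1]
\item Take one efficient point $x^0$. Start a list with the unprocessed entry $A(x^0)$.
\item If every entry is processed, stop and return the system (\ref{k1})--(\ref{k4}) of every listed set. Otherwise choose an unprocessed entry $J$.
\item For each admissible unlisted set $J'$ that differs from $J$ in exactly one index, test whether $\Delta_{J'}\ne\emptyset$. If so, append $J'$ to the list.
\item Mark $J$ as processed and go to Step 2.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{exact}
Algorithm \ref{alg} lists exactly the patterns in $\Pat$, using at most $N|\Pat|$ tests. Suppose in addition that the $f_j$ are quadratic, with possibly different Hessians, and that the $h_i$ are affine. Then the algorithm can be implemented so that it almost surely returns polynomial inequalities for each $\Delta_J$ and a rational formula for $x(\lambda)$ on $\Delta_J$. The expected number of arithmetic operations and comparisons after $x^0$ is given is at most
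\[
(n+N+m)^{O(m)}\Bigl(1+\frac G\tau\sqrt{\frac D\sigma}\Bigr)^{m-1}.
\]
\end{theorem}

\pf Only patterns are listed, and each causes at most $N$ tests. The sets $\Delta_J$ cover $\Delta$, and they are closed because $x(\cdot)$ is continuous. Suppose that $\lambda\in\Delta_J\cap\Delta_{J'}$. By (\ref{delete}), every set between $J$ and $A(x(\lambda))$ is a pattern, and so is every set between $J'$ and $A(x(\lambda))$. Hence $J'$ is listed at termination whenever $J$ is. The union of the $\Delta_J$ over listed patterns and the union over unlisted patterns are therefore disjoint closed sets covering $\Delta$. Since $\Delta$ is connected, there is no unlisted pattern.

Now let the $f_j$ be quadratic and the $h_i$ affine. By Lemma \ref{regular}, a candidate $J$ can be rejected if the constant vectors $(\nabla h_i,-e_{\ell(i)})$, $i\in J$, are dependent. Otherwise (\ref{k1})--(\ref{k3}) is a linear system, and the proof of that lemma shows that its matrix is nonsingular for every $\lambda\in\Delta$. Only $n$ columns and the right-hand side depend on $\lambda$, and they do so affinely.

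By Cramer's rule, the components of $(x,s,\mu)$ are quotients of polynomials of degree at most $n+1$ in $d$ variables. The common denominator has constant sign on $\Delta$. These polynomials are found by evaluating determinants at $(n+2)^d$ grid points and interpolating. After the denominator is cleared, (\ref{k4}) and $\lambda\in\Delta$ become $N+m$ polynomial inequalities of degree at most $n+1$. By Theorem \ref{renegar}, one test costs $(n+N+m)^{O(m)}$ operations. Theorem \ref{main}(i) completes the proof.\qed

\begin{note}
For quadratic $f_j$, one subproblem of the method in \cite{ansary} produces an exact efficient point (\cite{chen}, Theorem 4.3). This point can be used in Step 1. For fixed $m$, a single Newton-type subproblem and an expected polynomial number of further operations thus give the entire Pareto set.
\end{note}

\section{Examples}\label{secex}

\textbf{Example 1 (sharpness).} The construction below folds an interval repeatedly. The device comes from the polyhedral approximation of the disc in \cite{bental} and the sawtooth approximation of the parabola in \cite{yarotsky}. The former was used for smoothed lower bounds in linear programming in \cite{hlz}.

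Let $L,M\ge1$ be integers, $\kappa_0=0$, and $\kappa_l=3(L+1-l)2^{-l}$ for $l\in\Lambda_L$. For $u=(u_0,\dots,u_L)$ define
\begin{align*}
f(u)&=\sum_{l=0}^L\Bigl(\frac12u_l^2+\kappa_lu_l\Bigr),\\
g(u)&=3L\sum_{l=1}^L\max\bigl\{0,\ u_{l-1}-u_l-2^{-l},\ -u_{l-1}-u_l-2^{-l}\bigr\}+\frac{2^{-L}}M\sum_{i=1}^M\max\{0,u_L\}.
\end{align*}
Let $x=(u^1,\dots,u^d)$ consist of $d$ such vectors. With $c=5Lm^2$, put
\[
f_m(x)=\sum_{k=1}^d\Bigl(f(u^k)-\frac cm u^k_0\Bigr),\qquad f_j(x)=f_m(x)+c\,u_0^j\quad(j\in\Lambda_d),
\]
and $g_j(x)=\sum_kg(u^k)$ for all $j\in\Lambda_m$. Every entry of every maximum receives its own constant $b_i$, the same in all objectives. Then
\[
n=d(L+1),\qquad N=d(3L+2M),\qquad N'=d(6L+2M),\qquad\sigma=1.
\]
For $B=[-1,1]^n$ we may take $G=2$ and $D=20Lm^2$.

\begin{theorem}\label{lower}
Let $\beta=2^{-L}/(2L+5)$. Suppose that $\|b\|_\infty\le\beta$ and $\|\theta\|_\infty\le\beta$, and that in each copy of $g$ the $M$ perturbed terms $\max\{0,u_L\}$ have distinct breakpoints. Then $|\Pat(B)|\ge(2^LM)^{m-1}$.
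\end{theorem}

\pf Consider one copy. Let $b_{l,0},b_{l,1},b_{l,-1}$ be the constants added to the three entries of the $l$-th maximum. The $M$ breakpoints lie in $[-2\beta,2\beta]$ and divide $(-3\beta,3\beta)$ into $M+1$ open intervals. Choose $u_L$ in one of them, choose signs $\epsilon_1,\dots,\epsilon_L\in\{-1,1\}$, and define successively
\[
u_{l-1}=\epsilon_l\bigl(u_l+2^{-l}+b_{l,0}-b_{l,\epsilon_l}\bigr),\qquad l=L,\dots,1.
\]
We have $|u_l|\le2^{-l}-(2l+2)\beta$ for all $l$. This holds for $l=L$, where the right side is $3\beta$. If it holds for some $l\ge1$, then
\[
2l\beta\le\epsilon_lu_{l-1}\le2^{1-l}-2l\beta,
\]
so it holds for $l-1$. In the $l$-th maximum, the entries labelled $0$ and $\epsilon_l$ are equal. The remaining entry is smaller by at least $2\epsilon_lu_{l-1}-2\beta>0$. Hence the $2^L(M+1)$ choices give different active sets, at points of $[-1,1]^{L+1}$.

We now construct multipliers. Let $\theta_0,\dots,\theta_L$ be the components of $\theta$ in this copy. Let $\nu\in[0,2^{-L}]$ be the derivative of the last term of $g$, perturbed, at $u_L$. Define
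\[
\mu_L=\kappa_L+u_L+\theta_L+\nu,\qquad \mu_l=\kappa_l+u_l+\theta_l+\epsilon_{l+1}\mu_{l+1}\quad(1\le l<L).
\]
Then $|\mu_L-\kappa_L|\le3\cdot2^{-L}=\kappa_L$. By downward induction,
\[
|\mu_l-\kappa_l|\le2\cdot2^{-l}+2\kappa_{l+1}\le\kappa_l.
\]
So $0\le\mu_l\le2\kappa_l\le3L$. Give weight $\mu_l$ to the entry labelled $\epsilon_l$ and weight $3L-\mu_l$ to the entry labelled $0$. The resulting subgradient shows that $u$ minimizes the perturbed function $f+g$ plus $tu_0$, where
\[
t=-(u_0+\theta_0+\epsilon_1\mu_1),\qquad|t|\le5L.
\]

Make such a choice in each copy, with resulting values $t_1,\dots,t_d$. Put $\lambda_j=1/m+t_j/c$ for $j\in\Lambda_d$ and $\lambda_m=1/m-\sum_jt_j/c$. Then $\lambda\in\Delta$. The function $\lambda^TF$ separates over the copies, with the additional linear term $t_ju_0^j$ in copy $j$. So $x=(u^1,\dots,u^d)$ minimizes it, and $A(x)\in\Pat(B)$.\qed

\medskip
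For $M=1$ and no perturbation, the number of pieces is exponential in $N$. For the smoothed bound, take $M\ge L$ and centered normal perturbations with
\[
\tau=\rho=\frac{\beta}{\sqrt{2\ln(4(N+n))}}.
\]
By the Gaussian tail bound, the hypotheses of Theorem \ref{lower} hold with probability at least $1/2$. In cases (i) and (iii) of Theorem \ref{main} we have $T\le C_m2^LML^{3/2}\sqrt{\ln N}$, where $C_m$ depends only on $m$. Also $L\le\log_2(1/\tau)$. Therefore
\[
\E|\Pat(B)|\ge\frac12\Bigl(\frac{T}{C_m\log_2^{3/2}(1/\tau)\sqrt{\ln N}}\Bigr)^{m-1}.
\]
Since $L$ and $M\ge L$ are arbitrary, neither the power of $N$ nor that of the noise level can be lowered in these two cases.

\medskip
\noindent\textbf{Example 2 (the Lasso).} For $X\in\R^{p\times n}$ and a unit vector $y\in\R^p$, consider the objectives $\frac12\|y-Xx\|^2$ and $\|x\|_1$. Their trade-off curve is the path
\[
x(\gamma)=\arg\min_x\ \tfrac12\|y-Xx\|^2+\gamma\|x\|_1,\qquad\gamma>0.
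\]
Following \cite{lisinger}, we now perturb the matrix in place of the constants $b_i$. Its columns are $X_i=a_i+\tau\xi_i$, where $\|a_i\|\le1$, $0<\tau\le1$, and the $\xi_i$ are independent standard normal vectors. Almost surely the solution is unique for all $\gamma>0$, and the path is continuous and piecewise affine (\cite{tibshirani}). A \emph{kink} is a value of $\gamma$ near which the path is not affine.

\begin{theorem}\label{lasso}
For all $p$, $n$ and $0<\gamma_0<\gamma_1$, the expected number of kinks in $[\gamma_0,\gamma_1]$ is at most $(2n/\tau)\ln(\gamma_1/\gamma_0)$. If $p\ge n$ and $0<\varepsilon<1$, then with probability at least $1-\varepsilon$ the number of kinks of the entire path is
\[
O\Bigl(\frac{n}{\varepsilon\tau}\ln\frac{2p}{\varepsilon\tau}\Bigr).
\]
\end{theorem}

\pf Put $t=1/\gamma$. Delete column $i$, and let $v_i(t)$ be $t$ times the optimal residual of the remaining problem. By the optimality conditions, $v_i(t)$ is the projection of $ty$ onto the polyhedron $\{v:|X_k^Tv|\le1\text{ for }k\ne i\}$. This curve is continuous, piecewise affine, independent of $X_i$, and nonzero for $t>0$.

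By the optimality conditions and uniqueness, $x_i(\gamma)=0$ if and only if $|X_i^Tv_i(t)|\le1$. If $|X_i^Tv_i(t)|\ne1$ for all $i$, the sign vector of $x(\gamma)$ is therefore locally constant. The path is then locally affine, because for fixed signs the optimality conditions are linear in $(x,\gamma)$. So it suffices to count the solutions of $X_i^Tv_i(t)=\pm1$.

Write $v=v_i$. For any $t'>0$, the point $v(t)+(t'/t)(ty-v(t))$ also projects to $v(t)$. Its distance from $t'y$ is $|1-t'/t|\,\|v(t)\|$. Since projections are nonexpansive,
\begin{equation}\label{speed}
\|\dot v(t)\|\le\|v(t)\|/t
\end{equation}
wherever the derivative exists.

Condition on the other columns. Then $V(t)=X_i^Tv(t)$ is a Gaussian process with nondegenerate marginals and finitely many affine pieces. Rice's formula (\cite{azais}, Theorem 3.2), applied on each piece, states that
\[
\E\,\#\{t:V(t)=1\}=\int\E\bigl(|\dot V(t)|\bigm|V(t)=1\bigr)\,\pi_t(1)\,dt,
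\]
where $\pi_t$ is the density of $V(t)$. Put $r=(1-a_i^Tv)/(\tau\|v\|)$, and let $\phi$ be the standard normal density. Then $\pi_t(1)=\phi(r)/(\tau\|v\|)$. The condition $V(t)=1$ fixes the component of $\xi_i$ along $v$ at $r$ and leaves the orthogonal components standard normal. So the conditional expectation is at most $(1+\tau|r|+\tau)\|\dot v\|\le(2+|r|)\|\dot v\|$. Since $(2+|r|)\phi(r)<1$, the integrand is at most $1/(\tau t)$ by (\ref{speed}). The level $-1$ is treated in the same way. Integration over $[1/\gamma_1,1/\gamma_0]$ and summation over $i$ prove the first claim.

Now let $p\ge n$. Let $X_{-i}$ be $X$ without column $i$. Let $P_i$ be the orthogonal projection onto the complement of its range, and $P$ the one onto $y^\perp$. Put $\alpha=\varepsilon\tau/(4n^2)$. A normal variable with standard deviation $\tau$ lies in $[-\alpha,\alpha]$ with probability at most $\alpha/\tau$. Hence each of the following statements fails with probability at most $\varepsilon/4$; the last one uses Markov's inequality for the squared Frobenius norm.
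\begin{itemize}
\item In $X$ and in every $PX_{-i}$, each column has distance at least $\alpha$ from the span of the other columns.
\item $|X_i^TP_iy|\ge\alpha\|P_iy\|$ for all $i$.
\item $\|X\|\le3p/\sqrt\varepsilon$.
\end{itemize}
Suppose that all three hold. By the first, the smallest singular values of $X$ and of the $PX_{-i}$ are at least $s=\alpha/\sqrt n$. For every $u$,
\[
\|y-X_{-i}u\|\ge\max\{s\|u\|,\ 1-\|X\|\|u\|\},
\]
so $\|P_iy\|\ge s/(s+\|X\|)$. The least squares solution has components $\hat x_i=X_i^TP_iy/\|P_iX_i\|^2$. Thus
\[
|\hat x_i|\ge\frac{\alpha s}{(s+\|X\|)\|X\|^2}.
\]
For $\gamma<s^2\min_i|\hat x_i|/\sqrt n$, the point $\hat x-\gamma(X^TX)^{-1}\operatorname{sign}(\hat x)$ has the signs of $\hat x$, and so it equals $x(\gamma)$. For $\gamma\ge\|X\|$ we have $x(\gamma)=0$. All kinks therefore lie in $[\gamma_0,1/\gamma_0]$, where $\gamma_0=(\varepsilon\tau/(2p))^{C'}$ for an absolute constant $C'$. The first claim and Markov's inequality, with failure probability $\varepsilon/4$, complete the proof.\qed

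\medskip
Li and Singer write $\tau=\varsigma/\sqrt p$ with $\varsigma\le1$. They assume that $p\ge n$ and that the unperturbed matrix has norm at most one. Their bound (\cite{lisinger}, Theorem 5) and that of Theorem \ref{lasso} are, respectively,
\[
O\Bigl(p^{1.1}\Bigl(\frac n{\varepsilon\varsigma}\Bigr)^6\Bigr)\qquad\text{and}\qquad O\Bigl(\sqrt p\;\frac n{\varepsilon\varsigma}\,\ln\frac{2p}{\varepsilon\varsigma}\Bigr).
\]

\section{Conclusion}

For a fixed number of objectives, a slightly perturbed convex composite problem of the form (\ref{model}) has, in expectation, polynomially many Pareto pieces in any fixed bounded region. The bounds are optimal up to logarithmic factors for strongly convex objectives and for polyhedral nonsmooth terms. In the strongly convex case the pieces are described by regular smooth systems and can be enumerated by changing one index at a time. This extends continuation to this class of composite problems, as asked in \cite{ansary}.

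The results concern the perturbed problem, and some questions remain open. The operation count in Theorem \ref{exact} is for quadratic and polyhedral data in exact real arithmetic. For general smooth data we bound the number of systems to be followed, and for two objectives the number of switches, but not the number of corrector steps. With three or more objectives a piece may be disconnected, and its components are not counted. Finally, we do not know whether the bound in Theorem \ref{main}(ii) is sharp.

\end{document}
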